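# Exact Ramp-Rate Limits of IODP Stability Certificates for Power Systems with Fluctuating Impedance Loads

Claude

*Autonomous unpublished manuscript*

**Abstract**—Input–output differential passivity (IODP) certifies the stability of a power system in each frozen load scenario of a given range. This paper asks how fast the loads may move within that range. We consider a phasor model with a passive network and impedance loads whose admittances satisfy $|\dot Y_i|\le\nu\operatorname{Re}Y_i$. A certificate is summarized by the exponential decay rate $\lambda$ of the storage, the level $c$ of a compact and algebraically non-singular certified sublevel set, and a bound $K^2$ on the equilibrium power of the fluctuating loads. We prove that all systems with these data, started at equilibrium, remain in their certified sets if and only if $\nu\le 2\lambda/(1+K\sqrt{\lambda/c})$. We also find the worst case at every instant. Within the certified set, the load power obeys $\sqrt{P(t)}\le K+\xi(t)$, where $\dot\xi=-\lambda\xi+\frac\nu2(K+\xi)$ and $\xi(0)=0$, and no smaller bound holds for the whole class. Neither result depends on the network size, and neither improves when the fluctuation amplitude is restricted. Both extend to convex dissipation rates under an integrability condition. For every $\nu>2\lambda$ and every positive amplitude, some globally certified two-bus system diverges exponentially under a periodic load. The extremal devices are nonlinear, but a linear device attains the ramp limit asymptotically as $c\to0$.

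**Note to Practitioners**—Checking that every expected operating point lies in a certified region does not show that the system stays there while the loads move. For constant-impedance loads, this paper supplies the missing check. Each load compares the rate of change of its admittance, divided by its conductance, with one number computed from the certificate. That number cannot be raised without further information about the system. It is a worst case over all systems that share the certificate, so a particular grid may tolerate faster changes. Line dynamics are not modeled.

**Index Terms**—Power system stability, input–output differential passivity, delta dissipativity, time-varying loads, ramp-rate limit.

## I. Introduction

Power systems rarely rest at one operating point. Variable generation and fast electronic demand keep the equilibrium in motion, which makes stability certificates that cover many operating points attractive. Yang, Yang, and Liu [1] obtain such a certificate from input–output differential passivity (IODP). Each device satisfies a local dissipation inequality in the time derivatives of its voltage and current, and the sum of the local storage functions proves stability of the equilibrium set. A related framework with general quadratic supply rates is developed in [2], [3].

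These guarantees, however, concern frozen scenarios. In the scenario study of [1], load factors are sampled from an interval, and each resulting time-invariant system is certified separately. An actual load travels through the interval, and its motion feeds the storage function that the certificate requires to decay. This leads to the question studied here: if every frozen scenario is certified, how fast may the loads move, and what is the worst transient that the certificate permits?

Several lines of work bear on this question. Dissipation inequalities with differentiated ports appear as $\delta$-passivity [4], delta dissipativity [5], Krasovskii passivity [6], and velocity dissipativity [7]. Their stability conclusions concern constant external inputs, and the performance bound in [7] treats disturbances generated by a stable exosystem. The theory of slowly varying systems [8]–[10] shows that sufficiently slow changes are tolerated. Its rate bounds are sufficient conditions, and they typically involve parameter sensitivities that an IODP certificate does not provide. Incremental passivity [11] accommodates arbitrary time variation, but it is a stronger requirement on the devices. Recently, loadability limits under periodic forcing have been computed for given system models [12]. To our knowledge, no necessary and sufficient rate condition, and no exact transient bound, is available for IODP or its relatives.

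This paper provides both, for impedance loads and a compact, algebraically non-singular certified set. The contributions are as follows.

- **A decentralized ramp condition and a transient envelope.** We reduce an IODP system of any size to two scalar inequalities between the total storage and the power of the fluctuating loads. For a convex dissipation rate satisfying an integrability condition, they yield an explicit ramp limit and a first-order differential equation that bounds the load power from an equilibrium start.

- **Exactness over the class of certified systems.** We construct globally IODP devices that approach the envelope arbitrarily closely under load ripples of arbitrarily small amplitude. Hence the ramp limit is necessary as well as sufficient. With exponential decay rate $\lambda$, global certificates guarantee boundedness below the rate $2\lambda$ and permit exponential growth above it. We further show that the same data do not bound the overshoot after a load step of any given size.

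Section II formulates the problem, and Section III derives the scalar inequalities. Section IV proves the ramp limit and the envelope. Section V constructs the extremal devices. Section VI evaluates the formulas, and Section VII concludes.

*Notations*: We identify $\mathbb R^2$ with $\mathbb C$ and write $\langle a,b\rangle=\operatorname{Re}(\bar ab)$ and $j=\sqrt{-1}$. Bold letters denote matrices, and $(\cdot)^*$ is the conjugate transpose. A class-$\mathcal K$ function is continuous, strictly increasing, and zero at zero. Relations involving derivatives of Lipschitz signals hold almost everywhere.

## II. Problem Formulation

This section adds fluctuating loads to the model of [1] and specifies the information carried by a certificate.

### A. Power System Model

The buses are divided into dynamic buses $\mathcal V_1$, static buses $\mathcal V_2$, and fluctuating loads $\mathcal V_3$. Bus $i$ has voltage $V_i\in\mathbb C$ and current injection $I_i\in\mathbb C$ in the common DQ frame. Its port $(u_i,y_i)$ is either $(V_i,-I_i)$ or $(-I_i,V_i)$.

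*1) Dynamic and static buses:* With continuously differentiable $f_i$ and $h_i$,

$$
\dot x_i=f_i(x_i,u_i),\quad y_i=h_i(x_i,u_i)\quad(i\in\mathcal V_1),\qquad y_i=h_i(u_i)\quad(i\in\mathcal V_2). \tag{1}
$$

*2) Fluctuating loads:* For $i\in\mathcal V_3$ we take $u_i=V_i$ and

$$
y_i=-I_i=Y_i(t)V_i,\qquad G_i:=\operatorname{Re}Y_i>0. \tag{2}
$$

The scenario $Y=(Y_i)_{i\in\mathcal V_3}$ ranges over a compact set $\Theta$. The active power of these loads and its square root are

$$
P:=\sum_{i\in\mathcal V_3}G_i|V_i|^2,\qquad a:=\sqrt P .
$$

Thus $a$ is a weighted norm of the load voltages.

*3) Network coupling:* We have $I=\boldsymbol Y_{\rm net}V$ with a constant matrix satisfying $\boldsymbol Y_{\rm net}+\boldsymbol Y_{\rm net}^*\succeq0$. Expressing $I-\boldsymbol Y_{\rm net}V$ through (1) and (2) gives the differential-algebraic system

$$
\dot x=f(x,u),\qquad 0=g(x,u,Y(t)). \tag{3}
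$$

A solution has continuously differentiable $x$ and locally Lipschitz $u$. A point $(x,u,Y)$ with $f=0$ and $g=0$ is called an equilibrium.

### B. IODP Certificates

**Definition 1** (IODP with index $(0,0)$, [1, Defs. 3 and 4]). A dynamic bus is IODP in an open set $\mathcal D_i$ if there are a continuously differentiable storage function $S_i(x_i,u_i)$ and class-$\mathcal K$ functions $\alpha_i,\beta_i,\kappa_i$ such that, on $\mathcal D_i$ and for all $\dot u_i$,

$$
\alpha_i(\|f_i\|)\le S_i\le\beta_i(\|f_i\|),\qquad \dot S_i\le\langle\dot u_i,\dot y_i\rangle-\kappa_i(S_i). \tag{4}
$$

A static bus is IODP in $\mathcal D_i$ if $\langle\dot u_i,\dot y_i\rangle\ge0$ there for all $\dot u_i$.

In [1] the last term of (4) is written as $\gamma_i(\|f_i\|)$. The two forms are equivalent. Enlarge $\beta_i$ so that it is unbounded and take $\kappa_i=\gamma_i\circ\beta_i^{-1}$; conversely, take $\gamma_i=\kappa_i\circ\alpha_i$.

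**Condition 1.** Every bus in $\mathcal V_1\cup\mathcal V_2$ is IODP in its region $\mathcal D_i$.

Let $S:=\sum_{i\in\mathcal V_1}S_i$. Let $\mathcal D$ be the product of the local regions, with any open sets chosen at the load buses. Fix a level $c>0$.

**Assumption 1.** The *dissipation rate* $\kappa:[0,\infty)\to[0,\infty)$ satisfies $\kappa(\sum_is_i)\le\sum_i\kappa_i(s_i)$ whenever $s_i\ge0$ and $\sum_is_i\le c$. Moreover, $\kappa$ is *regular*, meaning that it is a convex, continuously differentiable class-$\mathcal K$ function with $L:=\sup\kappa'<\infty$ and

$$
D(s):=\int_0^s\frac{d\tau}{2\sqrt{\kappa(\tau)}}<\infty . \tag{5}
$$

The main example is the *exponential case* $\kappa_i(s)=\lambda_is$. Then $\kappa(s)=\lambda s$ with $\lambda=\min_i\lambda_i$, and $D(s)=\sqrt{s/\lambda}$. The Krasovskii-type test of [1, Prop. 1] gives this case with $\lambda_i=\epsilon_i/\lambda_{\max}(\boldsymbol P_i)$.

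**Assumption 2.** The *certified set* $\Omega$ is a nonempty, compact, relatively open subset of

$$
\{(x,u,Y)\mid (x,u)\in\mathcal D,\ Y\in\Theta,\ g=0,\ S\le c\},
$$

and $\partial g/\partial u$ is nonsingular on $\Omega$. Moreover, $P\le K^2$ at every equilibrium in $\Omega$, where $K>0$.

Typically, $\Omega$ is a compact connected branch of a sublevel set. Equilibria need not be unique or isolated. For Lipschitz $Y(\cdot)$ with values in $\Theta$, the implicit function theorem gives a unique local solution through each point of $\Omega$. By compactness and relative openness, that solution can be continued, and stays in $\Omega$, as long as $S$ does not exceed $c$.

**Definition 2.** System (3) is *$(\kappa,c,K)$-certified* if Condition 1 and Assumptions 1 and 2 hold. It is *globally $(\kappa,K)$-certified* if this is so for every $c>0$, with $\mathcal D$ the whole space and $\Omega$ the whole sublevel set.

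### C. Problem Statement

Load motion is measured by the following local condition.

**Condition 2** (ramp rate $\nu$). The signal $Y:[0,\infty)\to\Theta$ is Lipschitz, and

$$
|\dot Y_i|\le\nu\,G_i,\qquad\forall i\in\mathcal V_3. \tag{6}
$$

For a load $Y_i(t)=\ell_i(t)Y_i^0$ with fixed power factor $\cos\phi_i$, condition (6) reads $|\dot\ell_i/\ell_i|\le\nu\cos\phi_i$.

Given the data $(\kappa,c,K)$, we seek (i) the largest $\nu$ for which every certified system remains in its certified set, and (ii) the smallest bound on $P(t)$ that holds for all such systems started at equilibrium.

## III. Reduction to Two Scalar Inequalities

This section relates $S$ to $a$. Throughout Sections III and IV, the system is $(\kappa,c,K)$-certified.

### A. Dissipation Under Moving Loads

**Lemma 1.** Under Condition 2, every solution in $\mathcal D$ satisfies $\dot S\le\frac{\nu^2}4a^2-\dot a^2-\sum_i\kappa_i(S_i)$. In particular, in $\Omega$,

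$$
\dot S\le\frac{\nu^2}{4}a^2-\dot a^2-\kappa(S). \tag{7}
$$

*Proof.* Summing over all buses gives $\sum_i\langle\dot u_i,\dot y_i\rangle=-\operatorname{Re}(\dot V^*\boldsymbol Y_{\rm net}\dot V)\le0$. The terms of the static buses are nonnegative, so (4) yields

$$
\dot S\le-\sum_{i\in\mathcal V_1}\kappa_i(S_i)-\sum_{i\in\mathcal V_3}\langle\dot V_i,\,Y_i\dot V_i+\dot Y_iV_i\rangle .
$$

Define $\chi_i:=\dot V_i+\dot Y_iV_i/(2G_i)$. Completing the square and using (6), we obtain

$$
\langle\dot V_i,\,Y_i\dot V_i+\dot Y_iV_i\rangle=G_i|\chi_i|^2-\frac{|\dot Y_i|^2|V_i|^2}{4G_i}\ge G_i|\chi_i|^2-\frac{\nu^2}4G_i|V_i|^2 .
$$

The same variable governs the load power. Since $\langle V_i,\dot Y_iV_i\rangle=\dot G_i|V_i|^2$,

$$
\dot P=\sum_{i\in\mathcal V_3}\big(2G_i\langle V_i,\dot V_i\rangle+\dot G_i|V_i|^2\big)=2\sum_{i\in\mathcal V_3}G_i\langle V_i,\chi_i\rangle .
$$

The Cauchy–Schwarz inequality gives $\dot a^2\le\sum_iG_i|\chi_i|^2$ wherever $a>0$. The function $a$ is locally Lipschitz, being the norm of the vector $(\sqrt{G_i}V_i)_i$. Hence $\dot a=0$ almost everywhere on $\{a=0\}$, and the estimate holds there too. Combining these inequalities proves the claim. ∎

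### B. Storage as a Bound on the Load Voltages

By (4), the storage measures how fast the states move. The next lemma shows that it also bounds how far the load voltages can exceed their equilibrium level. The proof adapts the length estimate of Łojasiewicz and Kurdyka for gradient flows [13].

**Lemma 2.** At every point of $\Omega$,

$$
a\le K+D(S). \tag{8}
$$

*Proof.* Start a solution at the given point and keep $Y$ constant. By Lemma 1 with $\nu=0$, the storage is nonincreasing, so the solution stays in $\Omega$ for all $t\ge0$. By (7), $S(t)\to0$. While $S>0$,

$$
\frac{d}{dt}D(S)\le-\frac{\dot a^2+\kappa(S)}{2\sqrt{\kappa(S)}}\le-|\dot a| .
$$

If $S$ reaches zero, it remains zero and (7) gives $\dot a=0$. Therefore $a(0)\le a(t)+D(S(0))$ for all $t$.

By compactness, the solution has a limit point in $\Omega$. At this point $S=0$, hence $f=0$ by (4), and hence $a\le K$. Passing to the limit proves (8). ∎

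## IV. IODP-Based Ramp Limit and Transient Envelope

This section derives the guarantees implied by (7) and (8). Since $\kappa(s)\le Ls$, the function $D$ maps $[0,\infty)$ onto itself. Define

$$
\Phi:=D^{-1},\qquad k(s):=\sqrt{\kappa(\Phi(s))},\qquad b(s):=\frac\nu2(K+s).
$$

Differentiation gives

$$
\Phi'=2k,\qquad k'=\kappa'\circ\Phi, \tag{9}
$$

first for $s>0$ and then at $s=0$ by continuity. Thus $k$ is continuously differentiable, convex, strictly increasing, and unbounded, with $k(0)=0$ and $k'\le L$. In particular,

$$
s\mapsto\frac{k(s)}{K+s}=\frac{k(s)}{s}\cdot\frac{s}{K+s}\quad\text{is strictly increasing.} \tag{10}
$$

In the exponential case, $\Phi(s)=\lambda s^2$ and $k(s)=\lambda s$.

### A. The Ramp Limit

**Theorem 3.** Let system (3) be $(\kappa,c,K)$-certified, and let Condition 2 hold with

$$
0<\nu\le\nu^*:=\frac{2\sqrt{\kappa(c)}}{K+D(c)}. \tag{11}
$$

Then every solution starting in $\Omega$ with $S<c$ exists and remains in $\Omega$ for all $t\ge0$. Moreover,

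$$
\limsup_{t\to\infty}\sqrt{P(t)}\le K+\xi_\nu,
$$

where $\xi_\nu\in(0,D(c)]$ is the unique solution of $k(s)=b(s)$.

*Proof.* Condition (11) states that $b(D(c))\le k(D(c))$, so $\xi_\nu$ exists and is unique by (10). Lemmas 1 and 2 give

$$
\dot S\le F(S),\qquad F(s):=b(D(s))^2-k(D(s))^2 .
$$

The function $F$ is continuously differentiable near $c$, and $F(c)\le0$. Hence $F(s)\le C(c-s)$ on a left neighborhood of $c$, for some $C>0$. In that neighborhood $c-S$ decays at most exponentially, so $S$ never reaches $c$. The solution therefore remains in $\Omega$.

By (10), $F(s)<0$ for $s>\Phi(\xi_\nu)$. This implies $\limsup S\le\Phi(\xi_\nu)$, and (8) completes the proof. ∎

In the exponential case,

$$
\nu^*=\frac{2\lambda}{1+K\sqrt{\lambda/c}},\qquad K+\xi_\nu=\frac{2\lambda K}{2\lambda-\nu}. \tag{12}
$$

**Remark 1.** The passivation controller of [1, Thm. 6] leaves the values of the storage and of the dissipation term unchanged. A passivated device therefore enters (11) with the rate $\kappa_i$ found before passivation.

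### B. The Transient Envelope

Theorem 3 discards the term $-\dot a^2$ in (7). Keeping it yields a bound at every instant. For $\nu>0$, let $\xi$ solve

$$
\dot\xi=-k(\xi)+\frac\nu2(K+\xi),\qquad\xi(0)=0. \tag{13}
$$

This equation is scalar, autonomous, and globally Lipschitz, and $\dot\xi(0)>0$. Hence $\xi$ is defined and satisfies $\dot\xi>0$ for all $t\ge0$.

**Theorem 4.** Let system (3) be $(\kappa,c,K)$-certified, and let Condition 2 hold with any $\nu>0$. A solution starting at an equilibrium in $\Omega$ satisfies

$$
\sqrt{P(t)}\le K+\xi(t) \tag{14}
$$

for as long as it remains in $\Omega$.

*Proof.* Define

$$
\eta:=\max\{a-K,0\},\qquad\Psi:=S-\Phi(\eta).
$$

By Lemma 2, $\Psi\ge0$. This is the storage not yet converted into voltage, and the task is to show that accumulating it for later release cannot beat (13).

Write $k=k(\eta)$, $b=b(\eta)$, $\bar k=k(\xi)$, and $\bar b=b(\xi)$. Since $\dot\xi>0$, we have $\bar b>\bar k$, and $\bar b$ increases with time. Because $a\le K+\eta$ and $\dot\eta^2\le\dot a^2$, relations (7) and (9) give

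$$
\dot\Psi\le b^2-w^2-\big(\kappa(S)-k^2\big),\qquad w:=\dot\eta+k .
$$

Consider the locally Lipschitz function

$$
E:=\eta-\xi+\frac{\Psi}{2\bar b},\qquad E(0)=0 .
$$

Differentiating $1/\bar b$ contributes a nonpositive term. Using $\dot\xi=\bar b-\bar k$ and $w-w^2/(2\bar b)\le\bar b/2$, we obtain

$$
\dot E\le\frac{b^2-\bar b^2}{2\bar b}+\bar k-k-\frac{\kappa(S)-k^2}{2\bar b}. \tag{15}
$$

Suppose that $E>0$. We distinguish two cases.

*1) $\eta\ge\xi$:* Here $\bar k\le k$ and $\kappa(S)\ge\kappa(\Phi(\eta))=k^2$, so only the first term of (15) can be positive. Since $\eta\le D(c)$ and $\bar b\ge\nu K/2$, there is a constant $C>0$ with $\dot E\le C(\eta-\xi)\le CE$.

*2) $\eta<\xi$:* Here $b<\bar b$, and $E>0$ implies

$$
\Psi>2\bar b(\xi-\eta)\ge2\bar k(\xi-\eta)\ge\Phi(\xi)-\Phi(\eta).
$$

Thus $S>\Phi(\xi)$. By convexity of $\kappa$, and then by the trapezoid bound for the convex function $k(\cdot)$,

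$$
\frac{\kappa(S)-k^2}{\Psi}\ge\frac{\bar k^2-k^2}{\Phi(\xi)-\Phi(\eta)}=\frac{\bar k^2-k^2}{2\int_\eta^\xi k(s)\,ds}\ge\frac{\bar k-k}{\xi-\eta}.
$$

It follows that $\kappa(S)-k^2\ge2\bar b(\bar k-k)$, and (15) gives $\dot E\le0$.

In both cases $\dot E\le CE$ on $\{E>0\}$. Gronwall's inequality applied to $\max\{E,0\}$ yields $E\le0$. Hence $\eta\le\xi$, which proves (14). ∎

In the exponential case, (14) becomes

$$
\sqrt{P(t)}\le K\left(1+\frac\nu2\int_0^te^{(\nu/2-\lambda)s}\,ds\right). \tag{16}
$$

## V. Extremal Devices and Exactness

This section shows that (11) and (14) cannot be improved. All constructions use two buses joined by a lossless line of reactance $X>0$. Bus 1 is dynamic, with input $J:=-I_1$ and output $V_1$. Bus 2 is a resistive load $Y>0$ with voltage $V:=V_2$. The algebraic equations are equivalent to

$$
V=V_1+jXJ,\qquad J=-YV. \tag{17}
$$

Since $\langle\dot J,jX\dot J\rangle=0$, the supply rate of bus 1 equals $\langle\dot J,\dot V\rangle$.

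### A. A Rectifying IODP Device

Let $\kappa$ be regular, let $K>0$, and extend $k$ to $\mathbb R$ as an odd function. For $0<\varepsilon<1/L$, consider the device with states $\zeta\in\mathbb R$ and $z\in\mathbb C$:

$$
\dot\zeta=-k(\zeta)+\psi(v),\qquad\dot z=v,\qquad V_1=2p+(1-jX)J, \tag{18}
$$

where

$$
p:=K+\zeta,\quad q:=p+J,\quad v:=\frac{q-z}{\varepsilon},\quad\psi(v):=\sqrt{1-L\varepsilon}\,\Big(\sqrt{|v|^2+\varepsilon}-\sqrt\varepsilon\Big).
$$

We have $V=q+p$ and $J=q-p$, so $p$ and $q$ are the usual scattering variables of the port (see, e.g., [14]), and

$$
\langle\dot J,\dot V\rangle=|\dot q|^2-\dot\zeta^2. \tag{19}
$$

The signal $v$ is a filtered derivative of $q$. The device rectifies this signal and uses it to raise its internal voltage $2p$. Load motion in either direction therefore pushes the voltage upward.

**Proposition 5.** Let $\Theta\subset(0,\infty)$ be compact. The two-bus system with device (18) is globally $(\kappa,K)$-certified, with storage

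$$
S=\Phi(|\zeta|)+\varepsilon|v|^2 .
$$

Each frozen scenario has a unique, globally asymptotically stable equilibrium.

*Proof.* By (9), both $f$ and $S$ are continuously differentiable. The map $(\zeta,v)\mapsto f=(-k(\zeta)+\psi(v),v)$ is a homeomorphism of $\mathbb R\times\mathbb C$ that fixes the origin. Thus $S$ is a continuous, positive definite, proper function of $f$, which gives the class-$\mathcal K$ bounds in (4).

For arbitrary $\dot J$, we have $\varepsilon\dot v=\dot q-v$, and hence

$$
\frac d{dt}\varepsilon|v|^2=2\langle v,\dot q\rangle-2|v|^2\le|\dot q|^2-|v|^2. \tag{20}
$$

Furthermore,

$$
\frac d{dt}\Phi(|\zeta|)=2k(\zeta)\dot\zeta=\psi(v)^2-\dot\zeta^2-k(\zeta)^2 .
$$

Add these relations and use (19), $\psi(v)^2\le(1-L\varepsilon)|v|^2$, and $\kappa'\le L$. The result is

$$
\dot S\le\langle\dot J,\dot V\rangle-\kappa(\Phi(|\zeta|))-L\varepsilon|v|^2\le\langle\dot J,\dot V\rangle-\kappa(S).
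$$

So the device is globally IODP with rate $\kappa$.

Equations (17) are affine in $(J,V)$ and have the unique solution $V=2p/(1+Y)$, $J=-YV$. Hence $\partial g/\partial u$ is nonsingular. With $r:=(Y-1)/(Y+1)$, this solution satisfies

$$
q=-rp,\qquad P=(1-r^2)p^2. \tag{21}
$$

A bound on $S$ bounds $\zeta$ and $v$, and then $J$, $V$, and $z=q-\varepsilon v$. All sublevel sets are therefore compact.

The only equilibrium of a scenario has $\zeta=v=0$, where $P=(1-r^2)K^2\le K^2$. For constant $Y$, the storage is a proper, positive definite function of the deviation from this equilibrium, and $\dot S\le-\kappa(S)$. This proves global asymptotic stability. ∎

### B. Attainment of the Envelope

**Theorem 6.** Let $\kappa$ be regular and let $K,\nu,T,\delta>0$. There exist a globally $(\kappa,K)$-certified two-bus system with $\Theta\subset[1-\delta,1+\delta]$ and a periodic load satisfying Condition 2 such that the solution starting at equilibrium has the following properties.

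1. For $0\le t\le T$,
$$
\big|\sqrt{P(t)}-K-\xi(t)\big|\le\delta,\qquad D(S(t))\ge\xi(t)-\delta .
$$
2. If $\kappa(s)=\lambda s$, then $\sqrt{P(t)}\ge\frac K2e^{(\nu/2-\lambda-\delta)t}$ for all $t\ge0$.

*Proof.* Take a small $\varrho\in(0,1)$ and use device (18) with $\varepsilon=\varrho^2$. Let $\Theta$ be the interval on which $|r|\le\varrho$. It lies in $[1-\delta,1+\delta]$ when $\varrho$ is small.

Let $r(t)$ be the triangular wave that starts at zero and moves between $\pm\varrho$ with slopes $\pm(1-\varrho^2)\nu/2$. Then

$$
\frac{|\dot Y|}{Y}=\frac{2|\dot r|}{1-r^2}\le\nu,
$$

so Condition 2 holds. Let $t_0=0$, and let $t_1<t_2<\cdots$ be the corners of the wave. Consecutive $t_n$ are at least $2\varrho/\nu$ apart. Below, $C$ denotes constants depending only on $K$, $L$, and $\nu$.

By (21), the closed loop is globally Lipschitz in $(\zeta,z)$, so the solution exists for all time. It starts at $\zeta=z=v=0$, and all its variables are real. Since $\psi\ge0$ and $k(0)=0$, we have $\zeta\ge0$ and $p\ge K$.

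We first show that the filter tracks the load slope. Put $m:=v/p$. From $\varepsilon\dot v=-\dot rp-r\dot p-v$ we obtain

$$
\varepsilon\dot m=-m-\dot r-(r+\varepsilon m)\frac{\dot p}{p},\qquad\left|\frac{\dot p}p\right|\le L+|m|. \tag{22}
$$

While $|m|\le\nu$, the last term of the equation is bounded by $(\varrho+\varrho^2\nu)(L+\nu)\le C\varrho$. This is less than $\nu/2$ for small $\varrho$. Since $|\dot r|\le\nu/2$ and $m(0)=0$, it follows that $|m|$ never reaches $\nu$.

On each interval $(t_n,t_{n+1})$ the slope $\dot r$ is constant. Variation of constants in (22) gives

$$
|m+\dot r|\le\tfrac32\nu\,e^{-(t-t_n)/\varepsilon}+C\varrho .
$$

At most $1+\nu t/(2\varrho)$ of the points $t_n$ lie in $[0,t]$. As $\varepsilon=\varrho^2$, we conclude that

$$
\int_0^t\Big||m|-\frac\nu2\Big|\,ds\le C\varrho(1+t).
$$

Next, $0\le|v|-\psi(v)\le L\varepsilon|v|+\varrho$, so $\psi(v)/p$ differs from $|m|$ by at most $C\varrho$. The first equation of (18) can thus be written as

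$$
\dot\zeta=-k(\zeta)+\Big(\frac\nu2+d(t)\Big)(K+\zeta),\qquad\int_0^t|d(s)|\,ds\le C\varrho(1+t). \tag{23}
$$

*1)* Since $\dot p\le|v|\le\nu p$, we have $p\le Ke^{\nu T}$ on $[0,T]$. Comparing (23) with (13) by Gronwall's inequality gives

$$
\max_{[0,T]}|\zeta-\xi|\le C\varrho(1+T)\,e^{(L+3\nu/2)T}.
$$

Moreover, $\sqrt P=\sqrt{1-r^2}\,(K+\zeta)$ and $D(S)\ge\zeta$. The first claim follows for small $\varrho$.

*2)* In the exponential case, $k(\zeta)=\lambda\zeta\le\lambda p$. Then (23) gives $\frac d{dt}\log p\ge\nu/2-\lambda+d(t)$, and so

$$
\sqrt{P(t)}\ge\sqrt{1-\varrho^2}\,K\,e^{-C\varrho}\,e^{(\nu/2-\lambda-C\varrho)t},\qquad t\ge0 .
$$

The second claim follows for small $\varrho$. ∎

We can now answer both questions of Section II-C.

**Theorem 7.** Let $\kappa$ be regular and let $c,K,\nu>0$. Consider all load signals satisfying Condition 2.

1. Every solution of every $(\kappa,c,K)$-certified system that starts at an equilibrium in $\Omega$ remains in $\Omega$ **if and only if** $\nu\le\nu^*$.
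2. For every $t\ge0$, the supremum of $\sqrt{P(t)}$ over all globally $(\kappa,K)$-certified systems started at equilibrium **equals** $K+\xi(t)$.
3. Let $\kappa(s)=\lambda s$. If $\nu<2\lambda$, every solution of every globally $(\kappa,K)$-certified system is bounded. If $\nu>2\lambda$, some such system has a solution that starts at equilibrium and whose load voltage grows exponentially.

All three statements remain true when the diameter of $\Theta$ is restricted by any positive bound.

*Proof.* *1)* Sufficiency is Theorem 3. If $\nu>\nu^*$, then $b>k$ on $[0,D(c)]$ by (10). Hence $\xi(T)>D(c)$ for some $T$. Theorem 6 with $\delta<\xi(T)-D(c)$ gives a certified system with $S(T)>c$.

*2)* In a globally certified system, (7), (8), and (14) hold at every level $c$. They imply $\dot S\le b(\xi)^2$, so $S$ is bounded on finite intervals and the solution exists for all time. The upper bound is then (14), and Theorem 6 shows that it is approached.

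*3)* By (12), $\nu^*\to2\lambda$ as $c\to\infty$. For $\nu<2\lambda$, choose $c>S(0)$ with $\nu\le\nu^*$ and apply Theorem 3. For $\nu>2\lambda$, apply Theorem 6 with $\delta<\nu/2-\lambda$.

In each construction $\delta$ can be taken arbitrarily small, which proves the last sentence. ∎

**Remark 2.** The device in Theorem 6 depends on $\delta$, because its filter becomes faster as the ripple shrinks. Theorem 7 therefore describes what the certificate data guarantee. It does not assert that one fixed device is destabilized by every small ripple.

**Remark 3.** The integrability condition (5) cannot be dropped. Suppose that $\kappa$ has the other regularity properties but the integral diverges, as for $\kappa(s)=s^2$ near zero. The rates $\kappa^{(n)}(s):=\kappa(s)+s/n$ are regular, and their ramp limits (11) tend to zero by monotone convergence. A device that satisfies (4) with $\kappa^{(n)}$ also satisfies it with $\kappa$. By Theorem 7, no positive ramp rate is then safe for the whole class.

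### C. Devices with Krasovskii-Type Storage

The numerical test of [1, Prop. 1] uses $S_i=f_i^{\mathrm T}\boldsymbol P_if_i$ with a constant matrix. For small certified sets, the ramp limit is asymptotically exact even within this subclass.

**Proposition 8.** Let $\kappa(s)=\lambda s$ and $\delta>0$. If $\mu:=\sqrt{c/\lambda}\,/K$ is sufficiently small, there is a globally $(\kappa,K)$-certified two-bus system with the following properties. Its device is linear, apart from a constant source, and has Krasovskii-type storage. Starting at equilibrium, it leaves $\{S\le c\}$ under a monotone load ramp with rate $\nu=(1+\delta)\nu^*$.

*Proof.* Take a current source with a parallel resistor and capacitor, together with series compensation of the line:

$$
\dot x=\frac\lambda2(J+2K-x),\qquad V_1=x-jXJ .
$$

Then (17) has the unique solution $V=x$, $J=-Yx$. The storage $S=|\dot x|^2/\lambda$ satisfies $\dot S=\langle\dot J,\dot V\rangle-\lambda S$ and has compact sublevel sets. The equilibrium power is $4K^2Y/(1+Y)^2\le K^2$. Hence the system is globally certified.

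Put $\theta:=\sqrt{\nu/\lambda}$ and $T:=\theta/\nu$. Let $Y(t)=e^{\theta-\nu t}$ on $[0,T]$ and $Y(t)=1$ afterward. Starting at equilibrium, $x$ is real and positive, and $w:=\dot x$ obeys

$$
\dot w=\frac\lambda2\big(\nu Yx-(1+Y)w\big),\qquad w(0)=0
$$

on $[0,T]$. Thus $w\ge0$ and $x\ge x(0)\ge Ke^{-\theta}$. Since $1\le Y\le e^\theta$, we get $\dot w\ge\frac12\lambda\nu Ke^{-\theta}-\lambda e^\theta w$. As $\lambda T=1/\theta$,

$$
w(T)\ge\frac{\nu K}2e^{-2\theta}\big(1-e^{-1/\theta}\big).
$$

By (12), $\nu K/2=(1+\delta)\sqrt{\lambda c}/(1+\mu)$ and $\theta^2\le2(1+\delta)\mu$. Consequently,

$$
\sqrt{\frac{S(T)}c}\ge\frac{1+\delta}{1+\mu}\,e^{-2\theta}\big(1-e^{-1/\theta}\big),
$$

which exceeds one for small $\mu$. ∎

**Remark 4.** Unbounded growth, in contrast, cannot occur if the constant-matrix test holds on the whole space and the static buses are globally IODP. Integrating the test along segments then gives incremental passivity, a known argument (cf. [6], [11]). Fix an equilibrium $(x^0,V^0,Y^0)$ and put $W=\sum_i(x_i-x_i^0)^{\mathrm T}\boldsymbol P_i(x_i-x_i^0)$. With $\lambda=\min_i\epsilon_i/\lambda_{\max}(\boldsymbol P_i)$, completing the square at the loads gives

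$$
\dot W\le-\lambda W+\sum_{i\in\mathcal V_3}\frac{|Y_i-Y_i^0|^2|V_i^0|^2}{4G_i},
$$

so $W$ is bounded at any ramp rate. A global Krasovskii certificate thus carries information that Definition 1 does not.

### D. Load Steps

A step violates Condition 2 for every finite $\nu$. During a step, $x$ is continuous and $u$ jumps to the solution of the new algebraic equations. The following result shows that the size of the step cannot replace the ramp rate.

**Proposition 9.** Let $\kappa(s)=\lambda s$, let $K,M>0$, and let $Y_0>0$ with $Y_0\ne1$. There is a globally $(\kappa,K)$-certified two-bus system such that a step from $Y_0$ to $1$, applied at equilibrium at $t=0$, produces $P(1)>M$.

*Proof.* Let $0<\varepsilon<1/\lambda$. Keep $p,q,v,z$, and $V_1$ as in (18), add a real state $\tau$, and replace the equation for $\zeta$ by

$$
\dot\zeta=-\lambda\zeta+\sqrt\lambda\,\varphi(\tau),\qquad\dot\tau=-2\lambda\tau+(1-\lambda\varepsilon)|v|^2,\qquad\varphi(\tau):=\frac{\tau}{\sqrt{1+\sqrt{1+\tau^2}}}.
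$$

Take $S=\lambda\zeta^2+\varphi(\tau)^2+\varepsilon|v|^2$. Since $\varphi^2=\sqrt{1+\tau^2}-1$, we have $(\varphi^2)'\le1$ and $\tau(\varphi^2)'\ge\varphi^2$. Hence

$$
\frac d{dt}\varphi^2\le(1-\lambda\varepsilon)|v|^2-2\lambda\varphi^2,\qquad\frac d{dt}\lambda\zeta^2=\lambda\varphi^2-\dot\zeta^2-\lambda^2\zeta^2 .
$$

Together with (19) and (20), these give $\dot S\le\langle\dot J,\dot V\rangle-\lambda S$. The map $(\zeta,\tau,v)\mapsto f$ is a triangular homeomorphism that fixes the origin. The remaining requirements follow as in Proposition 5.

Let $r_0=(Y_0-1)/(Y_0+1)\ne0$. Before the step, $z=-r_0K$ and $\zeta=\tau=0$. After it, $q\equiv0$ by (21), so

$$
v(t)=\frac{r_0K}\varepsilon e^{-t/\varepsilon},\qquad\tau(t)=\frac{r_0^2K^2}{2\varepsilon}\big(e^{-2\lambda t}-e^{-2t/\varepsilon}\big).
$$

Thus $\tau\ge0$, and $\tau(t)\to\infty$ for every $t>0$ as $\varepsilon\to0$. By Fatou's lemma,

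$$
\sqrt{P(1)}=K+\sqrt\lambda\int_0^1e^{-\lambda(1-s)}\varphi(\tau(s))\,ds\to\infty .
$$

A sufficiently small $\varepsilon$ proves the claim. ∎

A step can still be certified by checking that the point reached immediately after it lies in $\Omega$. This check needs the device models, and not only $(\lambda,c,K)$.

## VI. Case Study

This section evaluates the closed-form results for illustrative data. No simulation is involved.

Table I lists the exact worst case of $\sqrt P/K$ over globally certified systems with exponential rate $\lambda$, started at equilibrium. The values follow from (16) and Theorem 7.

**Table I.** Worst-case value of $\sqrt{P(t)}/K$.

| $\nu/\lambda$ | 0.1 | 0.2 | 0.5 | 1 | 2 | 3 |
|---|---|---|---|---|---|---|
| $t=1/\lambda$ | 1.032 | 1.066 | 1.176 | 1.393 | 2.000 | 2.946 |
| $t\to\infty$ | 1.053 | 1.111 | 1.333 | 2.000 | $\infty$ | $\infty$ |

For a local certificate, suppose that $\lambda=1\ \mathrm{s}^{-1}$ and $\sqrt{c/\lambda}=0.1K$ over the whole load range. Then (12) gives $\nu^*\approx0.182\ \mathrm s^{-1}$. A load with power factor $0.9$ may change by about $16\%$ per second, regardless of how many loads move at once.

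A sinusoidal load factor $\ell(t)=1+A\sin(\omega t)$ has $\max|\dot\ell/\ell|=A\omega/\sqrt{1-A^2}$. With the data above, a $\pm10\%$ oscillation is certified up to about $0.26$ Hz, and a $\pm30\%$ oscillation up to about $0.083$ Hz.

## VII. Conclusion

This paper determined what an IODP certificate guarantees while impedance loads move. For a regular dissipation rate and a compact, algebraically non-singular certified set, the local condition $|\dot Y_i|\le\nu\operatorname{Re}Y_i$ keeps every system started at equilibrium in that set exactly when $\nu\le\nu^*$. A scalar differential equation gives the exact worst-case load power at each instant. Over the class of systems that share the certificate data, restricting the amplitude does not improve these results, and steps admit no overshoot bound. Exact limits for fluctuating constant-power loads and for networks with line dynamics are not addressed here.
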